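\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,xspace,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{insight}{Insight}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Alg}{\textsc{SignQR}\xspace}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\triu}{triu}

\title{Implicit Approximate QR Decomposition of Well-Conditioned\\ Sparse Matrices and Acyclic Joins in Almost-Linear Time}
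\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article presents \Alg, a randomized algorithm that multiplies by the factors of a QR decomposition without forming them. Let $\mat A$ have $n$ columns, in a prescribed order, and singular values in $[1/\kappa,1]$. \Alg applies the triangular factor $\mat R$ of $\mat A$, its inverse, or their transposes to a vector, with error $\varepsilon$ in operator norm, using
$\varepsilon^{-2}(\kappa\log n)^{\bigO(\log\log n)}$
matrix-vector products with $\mat A^\T\mat A$. For polylogarithmic $\kappa$ and $1/\varepsilon$ these are $n^{o(1)}$ products, so sparse matrices take almost-linear time regardless of fill-in. We also prove that $\Omega(\min\{n,\varepsilon^{-2}\})$ products are necessary, and $\Omega(n)$ without randomization.

There are two consequences, again at inverse-polylogarithmic accuracy. For a fixed acyclic join with one-hot encoded categorical data, normalized columns and an inverse-polylogarithmic ridge, the triangular factor can be applied in time almost linear in the database size, whatever the join size and the number of categories. Furthermore, a well-conditioned matrix with a bounded number of non-zeros per row, once padded with zero rows, is approximately triangularized by an almost-linear number of Givens rotations.
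\end{abstract}

\section{Introduction}

The QR decomposition writes a matrix $\mat A\in\R^{m\times n}$ of full column rank as $\mat Q\mat R$, where $\mat Q$ has orthonormal columns and $\mat R$ is upper triangular with positive diagonal. Among all square roots of $\mat A^\T\mat A$, the factor $\mat R$ is the one that respects the order of the columns. It describes at once the $n$ nested least-squares problems on the first $1,2,\ldots,n$ columns, and its diagonal gives the distance of every column from the span of its predecessors.

Olteanu, Vortmeier and \v{Z}ivanovi\'c~\cite{figaro} study the case where $\mat A$ is defined by an acyclic join. Their algorithm FiGaRo removes the dependence on the number of join tuples: for relations with $M$ rows in total, it finds $\mat R$ in time $\bigO(Mn^2)$. The dependence on the number of columns remains. They observe that their advantage nearly disappears on wide one-hot encoded data, and they leave the direct treatment of categorical attributes as future work. With such attributes, $n$ can be proportional to the database size. The obstacle is then fill-in, as in sparse linear algebra: $\mat R$ can have $\Omega(n^2)$ non-zeros even if $\mat A$ has $\bigO(n)$, and reordering the columns need not help~\cite{LRT}.

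FiGaRo works with a join that is never materialized. We ask the same of the decomposition: \emph{can $\mat R$ be used without being materialized, at a cost close to the size of the input?} For the symmetric square root of a well-conditioned matrix, polynomial approximation gives such a method~\cite{ChowSaad}. The factor $\mat R$, however, is not a polynomial in $\mat A^\T\mat A$. Each column of $\mat R^{-1}$ solves a different linear system, and a product $\mat R^{-1}\mat x$ involves all of them.

We answer the question with an algorithm called \Alg. Suppose that the singular values of $\mat A$ lie in $[1/\kappa,1]$. Throughout, $\Gamma$ stands for a factor of the form
\[
\Gamma=(\kappa\log n)^{\bigO(\log\log n)}.
\]
This is $n^{o(1)}$ whenever $\log\kappa=o(\log n/\log\log n)$. Our results are as follows.

\begin{enumerate}
\item \Alg applies $\mat R$, $\mat R^{-1}$ and their transposes to a vector using $\varepsilon^{-2}\Gamma$ products with $\mat A^\T\mat A$ and $\varepsilon^{-2}\Gamma n$ further operations. With high probability, the error is at most $\varepsilon$ in operator norm. It estimates the whole diagonal of $\mat R$ at the same cost (Theorem~\ref{thm:main}). The column order is arbitrary, and $\mat A$ needs no further structure.

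\item Consider a fixed acyclic join over a database of size $s$, with one-hot encoded categorical attributes, unit-norm columns and ridge $\lambda\in(0,1]$. Its triangular factor can be applied in time $s\,\varepsilon^{-2}(\lambda^{-1}\log s)^{\bigO(\log\log s)}$ (Corollary~\ref{cor:join}). This is $s^{1+o(1)}$ for polylogarithmic $1/\varepsilon$ and $1/\lambda$.

\item If $\mat A$ has at most $c$ non-zeros per row and is padded with zero rows, then there are $c^{3/2}m\,\varepsilon^{-2}\Gamma$ Givens rotations that transform it into $\mat R$, up to error $\varepsilon$ (Theorem~\ref{thm:givens}).

\item Applying $\mat R$ requires $\Omega(\min\{n,\varepsilon^{-2}\})$ products with $\mat A^\T\mat A$, already for $\kappa=\sqrt2$. A deterministic algorithm requires $\Omega(n)$ products for small constant $\varepsilon$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Items 1 and 4 determine the matrix-vector complexity of the triangular factor up to the factor~$\Gamma$. The results are asymptotic and assume exact real arithmetic. The constants in the exponent are large, and we make no claim about practical performance.

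We build \Alg in three steps. We first express the factor through block-diagonal matrices that can be extrapolated along a ridge path (Sec.~\ref{sec:blocks}). This gives a very shallow program that computes $\mat R^{-1}$ from whole matrices (Sec.~\ref{sec:program}). We then run this program on a vector, without forming any of its matrices (Sec.~\ref{sec:signs}). Sec.~\ref{sec:beyond} treats joins and Givens rotations, and Sec.~\ref{sec:lower} proves the lower bounds.

\subsection{The Triangular Factor Near the Identity}

A simple case shows the main ideas. Let $n=4$ and $\mat A^\T\mat A=\mat I+\mat E$ with $\mat E$ very small. To first order, $\mat R-\mat I$ is half the diagonal of $\mat E$ plus its strict upper triangle. This triangle splits into two parts:
\[
\begin{bmatrix}0&0&e_{13}&e_{14}\\0&0&e_{23}&e_{24}\\0&0&0&0\\0&0&0&0\end{bmatrix}
+
\begin{bmatrix}0&e_{12}&0&0\\0&0&0&0\\0&0&0&e_{34}\\0&0&0&0\end{bmatrix}.
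\]
The first part is a submatrix of $\mat E$, so one product with $\mat E$ applies it. The second consists of two submatrices. For general $n$ there are $\log_2 n$ parts, and the last has $n/2$ submatrices, too many to apply one at a time.

Let $\mat D$ be the diagonal matrix with entries $\sigma_1,\sigma_1,\sigma_2,\sigma_2$, for independent random signs $\sigma_1,\sigma_2$. The mean of $\mat D\mat E\mat D$ keeps the two diagonal $2\times2$ blocks of $\mat E$ and cancels the rest. Selecting odd rows and even columns then gives the second part.

\begin{insight}
One matrix-vector product gives an unbiased estimate of the action of all diagonal blocks of a matrix, however many blocks there are.
\end{insight}

Away from the identity, such operations have to be nested. Every level of nesting multiplies the number of samples, by a factor that depends on the norms of the matrices involved. Recursive block elimination has $\log_2 n$ levels, so even a factor of two per level would cost $n$ products.

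\begin{insight}
It suffices to compute $\mat R^{-1}$ with $o(\log n/\log\log n)$ levels of operations on whole matrices, if all norms and the number of operands per operation stay polylogarithmic.
\end{insight}

We reach $\bigO(\log\kappa+\log\log n)$ levels by factorizing $\mat A^\T\mat A+\lambda\mat I$ for a decreasing ridge $\lambda$. The operator-norm perturbation bound for the triangular factor loses a factor $\log n$, which suggests tiny changes of $\lambda$ and thus too many levels. The Gram matrices of the diagonal blocks of $\mat R^{-1}$ behave much better. They are pieces of resolvents, so we can extrapolate them from $[\lambda,2\lambda]$ down to $\lambda/2$, and together they determine $\mat R^{-1}$. One halving of $\lambda$ then takes a constant number of levels.

\section{The \Alg Algorithm: Setup}\label{sec:setup}

\textbf{Matrices.}
We write $\norm{\cdot}$ for the Euclidean and the operator norm, and $\preceq$ for the semidefinite order. For a positive definite matrix $\mat M$, let $\mat V(\mat M)$ be the unique upper-triangular matrix $\mat V$ with positive diagonal and $\mat V^\T\mat M\mat V=\mat I$. Thus $\mat V(\mat A^\T\mat A)=\mat R^{-1}$. By uniqueness, every upper-triangular $\mat U$ with positive diagonal satisfies
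\begin{equation}\label{eq:congruence}
\mat V(\mat U^\T\mat M\mat U)=\mat U^{-1}\mat V(\mat M).
\end{equation}
A symmetric matrix is \emph{tame} if its eigenvalues lie in $[1/4,4]$.

\textbf{Input.}
\Alg receives $n$, $\kappa$, $\varepsilon$ and a routine that multiplies vectors by $\mat G=\mat A^\T\mat A$, where $\kappa^{-2}\mat I\preceq\mat G\preceq\mat I$. For the upper bounds we assume $n\ge16$, $\kappa\le n$ and $1/n\le\varepsilon\le1/2$. If $\kappa$ or $1/\varepsilon$ exceeds $n$, the classical algorithms already meet our bounds.

\textbf{Output.}
\Alg outputs a \emph{formula} for an approximation of $\mat R^{-1}$. This is an expression tree whose leaves are $\mat G$ or diagonal matrices, and whose inner nodes are sums, products and scalar multiples. A formula with $N$ nodes, or its transpose, is applied to a vector using at most $N$ products with $\mat G$ and $\bigO(Nn)$ further operations.

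\textbf{Dyadic Blocks.}
Let $h=\max\{h_0,\lceil\log_2n\rceil\}$, where $h_0$ is a sufficiently large absolute constant. Identify an index $i$ with the $h$ binary digits of $i-1$. For $0\le\ell\le h$, a \emph{block of level $\ell$} is a maximal set of indices that share their first $\ell$ digits. The matrix $\calP_\ell(\mat X)$ keeps the entries of $\mat X$ whose row and column lie in the same block of level $\ell$, and is zero elsewhere. So $\calP_0(\mat X)=\mat X$, the matrix $\calP_h(\mat X)$ is the diagonal of $\mat X$, and $\norm{\calP_\ell(\mat X)}\le\norm{\mat X}$.

Let $\mat J_\ell$ be the diagonal projector onto the indices whose $\ell$-th digit is $0$, and let $\bar{\mat J}_\ell=\mat I-\mat J_\ell$. The upper triangle of $\mat X$, and its variant with halved diagonal, are
\begin{equation}\label{eq:triu}
\triu(\mat X)=\calP_h(\mat X)+\sum_{\ell=1}^h\mat J_\ell\,\calP_{\ell-1}(\mat X)\,\bar{\mat J}_\ell,
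\qquad
\up(\mat X)=\triu(\mat X)-\tfrac12\calP_h(\mat X).
\end{equation}
Both have norm at most $(h+1)\norm{\mat X}$.

\begin{definition}[Program]
A \emph{program} is a sequence of $n\times n$ matrices. It starts with $\mat G$ and with diagonal matrices of norm at most one. Every other matrix is the result of a \emph{block step} $\calP_\ell(\mat X)$ or of a \emph{polynomial step}
\[
\sum_a c_a\,\mat X_{a,1}\cdots\mat X_{a,k_a},
\]
where the operands are earlier matrices or their transposes. The \emph{depth} is the length of the longest chain of dependent steps. The program has \emph{weight} $w\ge4$ on input $\mat G$ if every polynomial step satisfies
\[
\sum_a k_a\le w\qquad\text{and}\qquad\sum_a|c_a|\prod_{i=1}^{k_a}\max\{1,\norm{\mat X_{a,i}}\}\le w .
\]
It is \emph{light} if $w=h^{\bigO(1)}$. We use the same terms for parts of programs.
\end{definition}

All matrices of a program of weight $w$ have norm at most $w$. By~\eqref{eq:triu}, the maps $\triu$ and $\up$ are light and have constant depth on matrices of norm $h^{\bigO(1)}$.

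\section{The Factor and Its Diagonal Blocks}\label{sec:blocks}

This section provides three operations: assembling the factor from block-diagonal data, extrapolating these data, and refining an approximate factor.

\begin{definition}[Block Gram matrices]
For positive definite $\mat M$ and $0\le\ell\le h$, let
\[
\mat W_\ell(\mat M)=\calP_\ell(\mat V(\mat M))\;\calP_\ell(\mat V(\mat M))^\T .
\]
\end{definition}

These matrices can also be described without the factor. For a block $I$, let $\mat M_{\le I}$ be the leading principal submatrix of $\mat M$ that ends with $I$. As $\mat V=\mat V(\mat M)$ is upper triangular, $(\mat M_{\le I})^{-1}=\mat V_{\le I}\mat V_{\le I}^\T$. Restricting to the last rows and columns gives, for every block $I$ of level $\ell$,
\begin{equation}\label{eq:resolvent}
\mat W_\ell(\mat M)[I,I]=(\mat M_{\le I})^{-1}[I,I].
\end{equation}
So if $\mat M$ and $\mat M'$ are tame, then $\mat W_\ell(\mat M)$ is tame and $\norm{\mat W_\ell(\mat M)-\mat W_\ell(\mat M')}\le16\norm{\mat M-\mat M'}$.

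The next lemma recovers the factor as a long product. It matters that all but one of the terms are orthogonal, since this keeps the product light.

\begin{lemma}\label{lem:product}
Let $\mat M$ be positive definite and $\mat W_\ell=\mat W_\ell(\mat M)$. The matrices
\[
\mat T_\ell=\mat W_{\ell-1}^{-1/2}\Big(\mat W_\ell^{1/2}+\mat J_\ell\mat W_{\ell-1}\bar{\mat J}_\ell\mat W_\ell^{-1/2}\Big),\qquad1\le\ell\le h,
\]
are orthogonal, and $\mat V(\mat M)=\mat W_0^{1/2}\,\mat T_1\cdots\mat T_h$.
\end{lemma}

\begin{proof}
Let $\mat V_\ell=\calP_\ell(\mat V(\mat M))$. This matrix is invertible and commutes with $\mat J_\ell$. Triangularity gives
$\mat V_{\ell-1}=\mat V_\ell+\mat J_\ell\mat V_{\ell-1}\bar{\mat J}_\ell$.
Hence $\mat V_{\ell-1}^\T\bar{\mat J}_\ell=\bar{\mat J}_\ell\mat V_\ell^\T$, and so
$\mat J_\ell\mat W_{\ell-1}\bar{\mat J}_\ell=\mat J_\ell\mat V_{\ell-1}\bar{\mat J}_\ell\mat V_\ell^\T$.
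Since $\mat V_\ell^\T\mat W_\ell^{-1}\mat V_\ell=\mat I$, we obtain
\[
\mat V_{\ell-1}=\big(\mat I+\mat J_\ell\mat W_{\ell-1}\bar{\mat J}_\ell\mat W_\ell^{-1}\big)\mat V_\ell .
\]
The matrices $\mat O_\ell=\mat W_\ell^{-1/2}\mat V_\ell$ are orthogonal, and the last identity says $\mat O_{\ell-1}=\mat T_\ell\mat O_\ell$. Thus $\mat T_\ell$ is orthogonal. Finally, $\mat O_h=\mat I$ because $\mat V_h$ is diagonal and positive, and $\mat V(\mat M)=\mat W_0^{1/2}\mat O_0$.
\end{proof}

On symmetric matrices with eigenvalues in $[1/5,5]$, the maps $\mat W\mapsto\mat W^{\pm1/2}$ are Lipschitz in operator norm with an absolute constant. Replacing the terms of the product one at a time therefore shows, for tame $\mat M$ and $\mat M'$, that
\begin{equation}\label{eq:lipschitz}
\norm{\mat V(\mat M)-\mat V(\mat M')}=\bigO(h\norm{\mat M-\mat M'}).
\end{equation}
A logarithmic bound of this kind is known~\cite{EM}.

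\begin{lemma}[Assembly]\label{lem:assembly}
Let $\mat M$ be tame and $2^{-h}\le\theta\le1/h$. Given symmetric matrices $\tilde{\mat W}_\ell$ within distance $\theta$ of $\mat W_\ell(\mat M)$ for all $\ell$, a light program of constant depth computes an upper-triangular matrix within distance $\bigO(h^2\theta)$ of $\mat V(\mat M)$.
\end{lemma}

\begin{proof}
The matrix $\mat X=\mat I-\tilde{\mat W}_\ell/5$ has norm at most $24/25$. The coefficients of the binomial series for $(\mat I-\mat X)^{\pm1/2}$ have absolute value at most one. Truncating at degree $\bigO(h)$ gives light steps that approximate $\mat W_\ell(\mat M)^{\pm1/2}$ within $\bigO(\theta)$. One more step yields matrices $\tilde{\mat T}_\ell$ within $\bigO(\theta)$ of $\mat T_\ell$.

We form the product of Lemma~\ref{lem:product} in a single step. This step is light, because
$\prod_\ell\max\{1,\norm{\tilde{\mat T}_\ell}\}\le(1+\bigO(\theta))^h=\bigO(1)$.
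Its error is $\bigO(h\theta)$. We finish with $\triu$, which fixes $\mat V(\mat M)$ and multiplies the error by at most $h+1$.
\end{proof}

For an integer $k\ge1$, define the nodes $x_a=1+a/k$ for $0\le a\le k$, and let $L_0,\ldots,L_k$ be their Lagrange polynomials.

\begin{lemma}[Extrapolation]\label{lem:extrapolation}
Let $\mat M(x)=\mat M'+x\mat M''$, where $\mat M'$ is positive semidefinite and $\mat M''$ is positive definite. If $x\in[1/2,1]$ and $\mat M(x)$ is tame, then for every $\ell$
\[
\Big\|\mat W_\ell(\mat M(x))-\sum_{a=0}^kL_a(x)\,\mat W_\ell(\mat M(x_a))\Big\|\le4\,(3/4)^k,
\qquad\text{and}\qquad
\sum_{a=0}^k|L_a(x)|\le9^k .
\]
\end{lemma}

\begin{proof}
Let $\mu\ge0$ and $f(y)=\sum_aL_a(y)/(x_a+\mu)$. The polynomial $1-(y+\mu)f(y)$ has degree at most $k+1$, vanishes at the nodes, and equals $1$ at $y=-\mu$. Hence
\[
1-(x+\mu)f(x)=\prod_{a=0}^k\frac{x_a-x}{x_a+\mu}\in\big[0,(3/4)^k\big].
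\]
Fix a block $I$ of level $\ell$. Simultaneous diagonalization gives an invertible $\mat C$ and numbers $\mu_i\ge0$ with $\mat M(y)_{\le I}=\mat C^\T\operatorname{diag}(y+\mu_i)\,\mat C$ for all $y$. Applying the scalar bound to each $\mu_i$ yields
\[
\mat 0\preceq(\mat M(x)_{\le I})^{-1}-\sum_aL_a(x)(\mat M(x_a)_{\le I})^{-1}\preceq(3/4)^k(\mat M(x)_{\le I})^{-1}\preceq4(3/4)^k\,\mat I .
\]
The first claim follows from~\eqref{eq:resolvent}, since the norm of a block-diagonal matrix is the largest norm of a block. For the second, $|L_a(x)|\le(3/2)^kk^k/(a!\,(k-a)!)$, and these bounds sum to $(3k)^k/k!\le(3e)^k$.
\end{proof}

Extrapolation amplifies input errors by up to $9^k$. A Newton step, in the spirit of Wilson's method for spectral factorization~\cite{Wilson}, wins the accuracy back.

\begin{lemma}[Refinement]\label{lem:newton}
Let $\mat M$ be tame, and let $\mat Y$ be upper triangular with $\norm{\mat Y-\mat V(\mat M)}\le\theta\le1$. Then
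\[
\mat Y'=\mat Y\big(\mat I-\up(\mat Y^\T\mat M\mat Y-\mat I)\big)
\]
is upper triangular and $\norm{\mat Y'-\mat V(\mat M)}=\bigO(h\theta^2)$. It is computed from $\mat Y$ and $\mat M$ by a light program of constant depth.
\end{lemma}

\begin{proof}
Write $\mat Y=\mat V(\mat M)(\mat I+\mat E)$, where $\mat E$ is upper triangular and $\norm{\mat E}\le2\theta$. Then $\mat Y^\T\mat M\mat Y-\mat I=\mat E+\mat E^\T+\mat E^\T\mat E$ and $\up(\mat E+\mat E^\T)=\mat E$. So
\[
\mat Y'=\mat V(\mat M)\big(\mat I-\mat E^2-(\mat I+\mat E)\up(\mat E^\T\mat E)\big).
\]
The claims follow from~\eqref{eq:triu}.
\end{proof}

In particular, for $\theta\le h^{-4}$ a refinement reduces the error from $\theta$ to at most $\theta^{3/2}$.

\section{A Shallow Program for the Inverse Factor}\label{sec:program}

We now follow the path $\mat G+\lambda\mat I$. After every halving of $\lambda$ we change basis by the factor just found, so the matrices stay tame and the weight does not depend on $\kappa$.

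Let $k=\bigO(\log h)$ be the least integer with $(3/4)^k\le h^{-10}$, and set
\[
\eta=9^{-k}h^{-10}=h^{-\bigO(1)},\qquad\lambda_t=2^{-t}h^2/\eta .
\]

\textbf{The invariant.}
After $t$ rounds the program holds matrices $\mat G_t$, $\mat B_t$ and $\mat V_{t,0},\ldots,\mat V_{t,k}$. With $\mat M_t(x)=\mat G_t+x\,\mat B_t^\T\mat B_t$, they satisfy:
\begin{enumerate}[(a)]
\item $\mat G_t=\mat U_t^\T\mat G\mat U_t$ and $\mat B_t=\sqrt{\lambda_t}\,\mat U_t$ for an upper-triangular $\mat U_t$ with positive diagonal;
\item $\norm{\mat M_t(1)-\mat I}\le\eta$;
\item $\norm{\mat V_{t,a}-\mat V(\mat M_t(x_a))}\le\eta$ for all $a$.
\end{enumerate}
The program starts with $\mat G_0=\mat G/\lambda_0$, $\mat B_0=\mat I$ and $\mat V_{0,a}=x_a^{-1/2}\mat I$.

\textbf{One round.}
The following is done for all $b\in\{0,\ldots,k\}$ in parallel.
\begin{enumerate}
\item \emph{Extrapolate.} For all $\ell$, compute $\tilde{\mat W}_{\ell,b}=\sum_aL_a(x_b/2)\,\calP_\ell(\mat V_{t,a})\,\calP_\ell(\mat V_{t,a})^\T$.
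\item \emph{Assemble.} Apply Lemma~\ref{lem:assembly} to $\tilde{\mat W}_{0,b},\ldots,\tilde{\mat W}_{h,b}$ with $\theta=h^{-9}$.
\item \emph{Refine.} Apply Lemma~\ref{lem:newton} with $\mat M=\mat M_t(x_b/2)$ a sufficiently large constant number of times. Call the result $\mat Y_b$.
\item \emph{Change basis.} Set $\mat G_{t+1}=\mat Y_0^\T\mat G_t\mat Y_0$, $\ \mat B_{t+1}=\mat B_t\mat Y_0/\sqrt2$, and $\mat V_{t+1,b}=\mat Y_0^\T\mat M_t(1/2)\,\mat Y_b$.
\end{enumerate}

\begin{lemma}\label{lem:program}
There are a program of depth $\bigO(\log(\kappa h))$ and a number $1\le\alpha\le\kappa h^{\bigO(1)}$, both depending only on $n$ and $\kappa$, with the following property. For every input $\mat G$ with $\kappa^{-2}\mat I\preceq\mat G\preceq\mat I$, the program is light and its last matrix $\mat X_*$ satisfies $\norm{\alpha\mat X_*-\mat R^{-1}}\le1/(2n)$.
\end{lemma}

\begin{proof}
For $t=0$, condition (a) holds with $\mat U_0=\lambda_0^{-1/2}\mat I$. Moreover, $\norm{\mat M_0(x)-x\mat I}\le\eta/h^2$. This gives (b), and with~\eqref{eq:lipschitz} it gives (c).

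Assume the invariant for $t$. By (b), the matrices $\mat G_t$ and $\mat B_t$ have norm at most $2$. For $x\in[1/2,2]$ we have $\frac12\mat M_t(1)\preceq\mat M_t(x)\preceq2\mat M_t(1)$, so $\mat M_t(x)$ is tame. By (c) and Lemma~\ref{lem:extrapolation},
\[
\norm{\tilde{\mat W}_{\ell,b}-\mat W_\ell(\mat M_t(x_b/2))}=\bigO\big(9^k\eta+(3/4)^k\big)=\bigO(h^{-10}).
\]
The assembled matrix therefore has error $\bigO(h^{-7})$. As $\eta=h^{-\bigO(1)}$, a constant number of refinements achieves
\[
\norm{\mat Y_b-\mat V(\mat M_t(x_b/2))}\le\eta^2 .
\]
In particular, the upper-triangular matrix $\mat Y_0$ has positive diagonal, so (a) holds with $\mat U_{t+1}=\mat U_t\mat Y_0$. By construction,
\[
\mat M_{t+1}(x)=\mat Y_0^\T\mat M_t(x/2)\mat Y_0 .
\]
Since $x_0=1$, we get $\norm{\mat M_{t+1}(1)-\mat I}=\bigO(\eta^2)$, which gives (b). It also shows that $\mat Y_0^\T\mat M_t(1/2)=\mat M_{t+1}(1)\mat Y_0^{-1}$ is within $\bigO(\eta^2)$ of $\mat Y_0^{-1}$. So $\mat V_{t+1,b}$ is within $\bigO(\eta^2)$ of $\mat Y_0^{-1}\mat V(\mat M_t(x_b/2))$, which equals $\mat V(\mat M_{t+1}(x_b))$ by~\eqref{eq:congruence}. This proves (c).

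A round has constant depth. Its first part has weight $\bigO(9^k)=h^{\bigO(1)}$, and the next two are light by Lemmas~\ref{lem:assembly} and~\ref{lem:newton}. Forming $\mat M_t(x)$ and changing basis involve at most three operands of bounded norm. None of these bounds depends on $t$.

We stop at the first $t$ with $\lambda_t\le\eta/\kappa^2$, so $t=\bigO(\log(\kappa h))$. Then $\lambda_t\mat I\preceq\eta\mat G$, and thus $\mat B_t^\T\mat B_t\preceq\eta\mat G_t$. With (b) this gives $\norm{\mat G_t-\mat I}=\bigO(\eta)$. By~\eqref{eq:lipschitz}, the identity is within $\bigO(h\eta)$ of $\mat V(\mat G_t)$. Starting from it, $\bigO(\log h)$ refinements give a matrix $\mat Y$ within $2^{-h^2}$ of $\mat V(\mat G_t)$.

Let $\mat X_*=\mat B_t\mat Y$ and $\alpha=\lambda_t^{-1/2}\le\kappa\sqrt{2/\eta}$. By~\eqref{eq:congruence}, $\mat R^{-1}=\mat U_t\mat V(\mat G_t)=\alpha\mat B_t\mat V(\mat G_t)$. The error is at most $2\alpha2^{-h^2}\le1/(2n)$, because $\kappa\le n\le2^h$.
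\end{proof}

\section{\Alg: Running the Program on a Vector}\label{sec:signs}

The matrices of the program are dense, and we never compute them. We replace each by a random formula that has this matrix as its exact mean.

\textbf{The algorithm.}
Take the program of Lemma~\ref{lem:program}, with weight $w=h^{\bigO(1)}$, and let $p=h^2$. The starting matrices are symmetric and $\calP_\ell$ commutes with transposition. Adding the mirror image of every step therefore removes all transposes, at the same depth and weight. For every matrix $\mat X$ of the program, we define a random formula $\hat{\mat X}$, its \emph{estimator}.

A starting matrix is its own estimator. Otherwise, $\hat{\mat X}$ is the average of $\lceil16pw^4\rceil$ independent \emph{samples} of the following form.
\begin{itemize}
\item For a polynomial step, a sample is the same polynomial with every occurrence of an operand replaced by an independent copy of its estimator.
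\item For a block step $\calP_\ell(\mat Y)$, a sample is $\mat D\hat{\mat Y}\mat D$. Here $\mat D$ is diagonal, with one fresh uniform sign for each block of level $\ell$.
\end{itemize}
\Alg outputs the formula $\mat Z$ that is $\alpha$ times the average of $q=\lceil16p\alpha^2/\varepsilon^2\rceil$ independent copies of $\hat{\mat X}_*$.

The inner estimators only need error about $1/w$, because they are unbiased. The target accuracy enters once, in the outermost average.

\textbf{Analysis.}
We follow the approach of Huang, Niles-Weed, Tropp and Ward to random matrix products~\cite{HNTW}. Let $\norm{\cdot}_p$ be the Schatten $p$-norm. For a random $n\times n$ matrix $\mat F$, define
\[
\rnorm{\mat F}=\sup_{\mat C\ne\mat 0}\frac{(\E\norm{\mat F\mat C}_p^p)^{1/p}}{\norm{\mat C}_p},
\]
where $\mat C$ ranges over deterministic $n\times n$ matrices. This is a norm, and it equals $\norm{\mat F}$ if $\mat F$ is deterministic. Conditioning shows that $\rnorm{\mat F_1\mat F_2}\le\rnorm{\mat F_1}\,\rnorm{\mat F_2}$ for independent factors. Taking $\mat C=\mat I$ in Markov's inequality gives
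\begin{equation}\label{eq:tail}
\Pr\big[\norm{\mat F}>2\rnorm{\mat F}\big]\le n2^{-p}.
\end{equation}
We use one known inequality~\cite[Prop.~4.3]{HNTW}: if $p\ge2$ and $\E[\mat F'\mid\mat F]=\mat 0$, then
\[
(\E\norm{\mat F+\mat F'}_p^p)^{2/p}\le(\E\norm{\mat F}_p^p)^{2/p}+(p-1)(\E\norm{\mat F'}_p^p)^{2/p}.
\]
By induction, the average $\bar{\mat F}$ of $r$ independent copies of $\mat F$ satisfies
\begin{equation}\label{eq:average}
\rnorm{\bar{\mat F}-\E\mat F}\le\sqrt{p/r}\;\rnorm{\mat F-\E\mat F}.
\end{equation}

\begin{lemma}\label{lem:estimator}
For every matrix $\mat X$ at depth $d$ of the program, $\E\hat{\mat X}=\mat X$ and $\rnorm{\hat{\mat X}-\mat X}\le1/w$. The formula $\hat{\mat X}$ has $h^{\bigO(d)}$ nodes.
\end{lemma}

\begin{proof}
We use induction on $d$; the case $d=0$ is immediate. Let $\mat F$ be a sample for $\mat X$. For a polynomial step, independence gives $\E\mat F=\mat X$ and
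\[
\rnorm{\mat F}\le\sum_a|c_a|\prod_i\big(\norm{\mat X_{a,i}}+1/w\big)\le(1+1/w)^w\,w\le3w .
\]
For a block step, $\E\mat F=\E[\mat D\mat Y\mat D]=\calP_\ell(\mat Y)$. Conditioning on the orthogonal matrix $\mat D$ gives $\rnorm{\mat F}\le\rnorm{\hat{\mat Y}}\le w+1$.

In both cases $\rnorm{\mat F-\mat X}\le4w$, and~\eqref{eq:average} reduces this to $1/w$. Each level multiplies the number of nodes by $\bigO(pw^5)=h^{\bigO(1)}$.
\end{proof}

We can now state the guarantees of \Alg.

\begin{theorem}\label{thm:main}
Let $n\ge16$, $1\le\kappa\le n$ and $1/n\le\varepsilon\le1/2$. Let $\mat A=\mat Q\mat R$ have $n$ columns and singular values in $[1/\kappa,1]$, and let $\mat G=\mat A^\T\mat A$. In time $\bigO(Nn)$, \Alg outputs a formula $\mat Z$ with at most
\[
N=\varepsilon^{-2}(\kappa\log n)^{\bigO(\log\log n)}
\]
nodes, and the following holds.
\begin{enumerate}[(1)]
\item With probability at least $1-1/n$,
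\[
\norm{\mat Z-\mat R^{-1}}\le\varepsilon,\qquad\norm{\mat Z^\T\mat G-\mat R}\le\varepsilon,\qquad\norm{\mat A\mat Z-\mat Q}\le\varepsilon .
\]
\item Applying $\mat Z$ or $\mat Z^\T$ to a vector takes at most $N$ products with $\mat G$ and $\bigO(Nn)$ further operations.
\item At the same cost, all $n$ numbers $1/\mat R[j,j]$ can be computed with relative error at most $\varepsilon$, with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:program} and~\ref{lem:estimator}, the number of nodes is $q\,h^{\bigO(\log(\kappa h))}=\varepsilon^{-2}(\kappa h)^{\bigO(\log h)}$. Each node is generated in time $\bigO(n)$. This also proves (2).

By~\eqref{eq:average} and~\eqref{eq:tail}, we have $\norm{\mat Z-\alpha\mat X_*}\le2\alpha\sqrt{p/q}\le\varepsilon/2$, except with probability $n2^{-p}$. Lemma~\ref{lem:program} then gives the first bound in (1). The other two follow from $\mat R=(\mat R^{-1})^\T\mat G$, $\mat Q=\mat A\mat R^{-1}$ and $\norm{\mat A}\le1$.

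For (3), let $\mat s$ be a vector of fresh uniform signs. One evaluation of $\hat{\mat X}_*\mat s$ gives all the numbers $\alpha\,\mat s[j]\,(\hat{\mat X}_*\mat s)[j]$. The $j$-th has mean $\alpha\mat X_*[j,j]$, and its second moment is at most
\[
\alpha^2\,\E\norm{\hat{\mat X}_*}^2\le\alpha^2n^{2/p}(w+1)^2=\bigO(\alpha^2w^2).
\]
Take the coordinatewise median of $\bigO(h)$ averages, each of $\bigO(\alpha^2w^2/\varepsilon^2)$ independent evaluations. By the Chebyshev and Chernoff bounds, with probability at least $1-1/n$ every coordinate is within $\varepsilon/2$ of its mean, and so within $\varepsilon$ of $1/\mat R[j,j]$. As $\mat R[j,j]\le1$, this also bounds the relative error.
\end{proof}

The event in (1) covers all vectors at once, so one formula serves any number of adaptively chosen products. Replacing $\varepsilon$ by $\varepsilon/\kappa$ gives relative error $\varepsilon$ in every product and leaves the form of $N$ unchanged.

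\begin{remark}
Without an assumption on the condition number, we obtain a backward-error guarantee. For any $\mat A$ with $\norm{\mat A}\le1$, the matrix $\left[\begin{smallmatrix}\mat A\\\varepsilon\mat I\end{smallmatrix}\right]$ is within $\varepsilon$ of $\left[\begin{smallmatrix}\mat A\\\mat 0\end{smallmatrix}\right]$ and has singular values in $[\varepsilon,2]$. Its factors can be applied with error $\varepsilon$ using $(\varepsilon^{-1}\log n)^{\bigO(\log\log n)}$ products with $\mat A$ and $\mat A^\T$.
\end{remark}

\section{From Formulas to Joins and Givens Rotations}\label{sec:beyond}

\subsection{Joins with Categorical Data}

Fix an acyclic natural join with $c$ data attributes, each numerical or categorical, and consider a database with $s$ values and a non-empty join. The matrix $\mat A$ has one row per join tuple, one column per numerical attribute, and one indicator column per category. We drop zero columns, scale the other $n\le s$ columns to unit norm, and allow any column order.

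\begin{corollary}\label{cor:join}
Let $\mat A$ be as above, let $\lambda\in(0,1]$ and $\varepsilon\in(0,1/2]$, and let $\mat R$ be the triangular factor of $\left[\begin{smallmatrix}\mat A\\\sqrt\lambda\,\mat I\end{smallmatrix}\right]$. With probability at least $1-1/n$, each of $\mat R$, $\mat R^{-1}$ and their transposes can be applied to a vector with relative error $\varepsilon$ in time
\[
s\,\varepsilon^{-2}\,(\lambda^{-1}\log s)^{\bigO(\log\log s)}.
\]
The same holds for computing all diagonal entries of $\mat R$. The hidden constants depend only on the query.
\end{corollary}

\begin{proof}
Every row has at most $c$ non-zeros, so the Cauchy--Schwarz inequality gives $\norm{\mat A}^2\le c$. We apply Theorem~\ref{thm:main} to $(\mat A^\T\mat A+\lambda\mat I)/(c+1)$ with $\kappa^2=(c+1)/\lambda$. It remains to multiply by $\mat A^\T\mat A$ in time $\bigO(s)$, after sorting the relations and removing dangling tuples. This is a standard aggregate computation.

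Assign each data attribute to one relation that contains it. A row of $\mat A$ is then the sum of sparse vectors $\mat a_t$, one for each input tuple $t$ that takes part in it. Given $\mat x$, annotate $t$ with $1+z\,\mat a_t^\T\mat x$ in the ring $\R[z]/(z^2)$. The product of the annotations in the $i$-th join tuple is $1+z(\mat A\mat x)[i]$. One bottom-up and one top-down pass over a join tree, as for the counts in~\cite[Sec.~5]{figaro}, give for every $t$ the sum of these products over the join tuples that contain $t$. If $g_t$ is the coefficient of $z$ in this sum, then $\mat A^\T\mat A\mat x=\sum_tg_t\mat a_t$. The constant coefficients count join tuples and give the column norms needed for the scaling.
\end{proof}

As an application, let $\mat b$ be the column of a numerical label attribute, and let $\mat y=(\mat R^{-1})^\T\mat A^\T\mat b$. The same two passes compute $\mat A^\T\mat b$. The optimal ridge loss with the first $j$ columns is $\norm{\mat b}^2-\sum_{i\le j}\mat y[i]^2$, so $\mat y[j]^2$ is the gain from adding column $j$ to its predecessors. One use of Corollary~\ref{cor:join} estimates all $n$ gains, with absolute errors that \emph{sum} to at most $3\varepsilon\norm{\mat b}^2$.

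\subsection{Givens Rotations}

The classical Givens method spends one rotation on every entry it eliminates, including the entries it has filled in. Because our program is light, its formula can be turned into a sequence of rotations whose length does not depend on fill-in.

\begin{theorem}\label{thm:givens}
Let $\mat A\in\R^{m\times n}$ satisfy the assumptions of Theorem~\ref{thm:main} and have at most $c$ non-zeros per row. There is a product $\mat O$ of at most $c^{3/2}m\,\varepsilon^{-2}\Gamma$ Givens rotations, in a dimension bounded by the same number, such that
\[
\left\|\mat O\begin{bmatrix}\mat A\\\mat 0\end{bmatrix}-\begin{bmatrix}\mat R\\\mat 0\end{bmatrix}\right\|\le\varepsilon .
\]
\end{theorem}

The proof uses the block encodings of Gily\'en, Su, Low and Wiebe~\cite{GSLW}. Say that $\mat X$ is \emph{encoded at cost $b$} if it is a submatrix of a product of at most $b$ Givens rotations in dimension at most $b$. The position of the submatrix is irrelevant, since signed permutations take $\bigO(b)$ rotations and one spare coordinate. We need the following operations.

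\emph{Products and combinations.} A diagonal matrix of norm at most one has cost $2n$, and transposition is free. For a product of encoded matrices, we identify the output coordinates of each factor with the input coordinates of the next and keep all other coordinates disjoint. For $\sum_ac_a\mat X_a$ with $\sum_a|c_a|\le1$, we spread each input coordinate over disjoint encodings with amplitudes $\sqrt{|c_a|}$, and collect the outputs with amplitudes $\operatorname{sign}(c_a)\sqrt{|c_a|}$. In both cases the cost is proportional to the sum of the costs.

\emph{Singular value transformation.} Let $\mat X$ be a block of an orthogonal matrix $\mat O$, and let $f$ be an odd real polynomial of degree $d$ with $|f|\le1$ on $[-1,1]$. By~\cite[Thm.~17 and Cor.~18]{GSLW}, there is a product of $d$ copies of $\mat O$ or $\mat O^\T$, interleaved with diagonal unitary matrices, whose corresponding block has the following real part: $\mat X$ with every singular value $\sigma$ replaced by $f(\sigma)$. When real and imaginary parts are stored separately, each phase becomes a Givens rotation. So this operation multiplies the cost by $\bigO(d)$.

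For $\gamma\ge1$ and $\theta,\delta\in(0,1/2)$, there are two such polynomials~\cite[Thm.~30 and Lemma~25]{GSLW}. The \emph{amplifier} has degree $\bigO(\gamma\theta^{-1}\log(\gamma/\delta))$ and is within $\delta$ of $\gamma x$ on $[0,(1-\theta)/\gamma]$. The \emph{sign polynomial} has degree $\bigO(\gamma\log(1/\delta))$ and is within $\delta$ of $1$ on $[1/\gamma,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:givens}]
We may assume $4\le c\le n$. Let $\delta=2^{-h^2}$. The formula $\mat Z$ has $h^{\bigO(h)}$ nodes, as $\kappa,1/\varepsilon\le2^h$. By~\eqref{eq:tail} and a union bound, we can fix its signs so that Theorem~\ref{thm:main}(1) holds and every copy of an estimator in $\mat Z$ satisfies $\norm{\hat{\mat X}-\mat X}\le2/w$.

We first encode $\mat A$. Take one coordinate $\mat e_{ij}$ per non-zero entry. Rotate input coordinate $j$ to $\sum_i\mat A[i,j]\mat e_{ij}$, and then rotate $\sum_j\mat e_{ij}/\sqrt c$ to output coordinate $i$. Each of these vectors has norm at most one, and we complete it to a unit vector with a private spare coordinate. This encodes $\mat A/\sqrt c$ at cost $\bigO(cm)$. An amplifier gives $\mat A/2$, and hence $\mat G/4$, up to error $\bigO(\delta)$ at cost $c^{3/2}m\,h^{\bigO(1)}$.

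For a matrix $\mat X$ of the program let $\beta(\mat X)=(1+4/w)\max\{1,\norm{\mat X}\}$. Every copy of its estimator satisfies $\norm{\hat{\mat X}}/\beta(\mat X)\le1-1/w$. We encode these matrices $\hat{\mat X}/\beta(\mat X)$ by induction on the depth. In a polynomial step, $\sum_a|c_a|\prod_i\beta(\mat X_{a,i})\le e^4w$. So products and combinations of the operands' encodings give $\hat{\mat X}/(e^4w)$. The same is true for block steps and for the starting matrices. An amplifier with $\gamma=e^4w/\beta(\mat X)$ and $\theta=1/(2w)$ then restores the scaling.

Each level multiplies the cost and the accumulated error by $h^{\bigO(1)}$ and adds error $\delta$. The total error is $h^{\bigO(h)}\delta$, which is far below $1/(2w)$, so every amplifier is used within its range.

We average the $q$ copies of $\hat{\mat X}_*$ and multiply by $\mat A/2$. This encodes a matrix $\tilde{\mat Q}/\gamma'$, where $\gamma'=2\alpha\beta(\mat X_*)\le\kappa h^{\bigO(1)}$ and $\norm{\tilde{\mat Q}-\mat Q}\le3\varepsilon/2$. The singular values of $\tilde{\mat Q}$ are within $3\varepsilon/2\le3/4$ of one. The sign polynomial with $\gamma=4\gamma'$ thus yields an encoded matrix within $3\varepsilon+\delta$ of $\mat Q$, with singular values at least $1-\delta$. The total cost is $c^{3/2}m\,\varepsilon^{-2}\Gamma$.

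Move this block to the top left corner, and call the product of rotations $\mat O^\T$. Its columns are orthonormal, so the part below the block has norm at most $\sqrt{2\delta}$. Hence the first $n$ columns of $\mat O^\T$ are within $4\varepsilon$ of $\left[\begin{smallmatrix}\mat Q\\\mat 0\end{smallmatrix}\right]$. Multiplying by $\mat R$ on the right and by $\mat O$ on the left proves the claim with $4\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

A well-conditioned linear system can be solved deterministically with $\bigO(\log(1/\varepsilon))$ products. For the triangular factor, both randomization and the factor $\varepsilon^{-2}$ are unavoidable.

\begin{theorem}\label{thm:lower}
There is a constant $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Suppose an algorithm accesses $\mat G=\mat R^\T\mat R\in\R^{n\times n}$ only through adaptively chosen matrix-vector products. Suppose that for all $\mat G$ with $\frac12\mat I\preceq\mat G\preceq\mat I$ and all $\mat x$, it outputs a vector within $\varepsilon\norm{\mat x}$ of $\mat R\mat x$ with probability at least $2/3$. Then it makes $\Omega(\min\{n,\varepsilon^{-2}\})$ products in the worst case, and $\Omega(n)$ if it is deterministic.
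\end{theorem}

\begin{proof}
\emph{One product with the factor reveals a whole diagonal.}
Let $d\le n/2$, and let $\mat K=\mat C^\T\mat C\in\R^{d\times d}$ with $\norm{\mat K-\mat I}\le1/10$, where $\mat C$ is upper triangular with positive diagonal. Write $\rho_j=\mat C[j,j]^2\in[0.9,1.1]$. With $\mat u=(1,-1)^\T/\sqrt2$ and $\mat w=(1,1)^\T/\sqrt2$, set
\[
\mat G=\mat K\otimes\mat u\mat u^\T+\mat I\otimes\mat w\mat w^\T,\qquad\mat x=\mat 1\otimes\mat w .
\]
A product with $\mat G$ takes one product with $\mat K$. Padding with an identity block and dividing by $1.1$ makes $\mat G$ a valid input. We suppress both, and allow error $1.1\varepsilon\sqrt d$ instead.

The matrix $\mat S=\mat C\otimes\mat u\mat u^\T+\mat I\otimes\mat w\mat w^\T$ is block upper triangular, with $\mat S^\T\mat S=\mat G$ and $\mat S\mat x=\mat x$. The factor $\mat R$ arises by rotating each pair of rows of $\mat S$ so that its $2\times2$ diagonal block becomes triangular. The first column of the $j$-th diagonal block is proportional to $\sqrt{\rho_j}\,\mat u+\mat w$. Therefore
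\begin{equation}\label{eq:pivot}
(\mat R\mat x)[2j-1]=\frac{(\sqrt{\rho_j}\,\mat u+\mat w)^\T\mat w}{\sqrt{1+\rho_j}}=\frac1{\sqrt{1+\rho_j}} .
\end{equation}

\emph{Most of this diagonal depends on unqueried directions.}
Suppose there are at most $d/4$ products with $\mat K$. Let $\mat P$ project onto the orthogonal complement of the queried vectors. Since $\sum_j(1-\norm{\mat P\mat e_j}^2)\le d/4$, at least $d/2$ indices satisfy $\norm{\mat P\mat e_j}^2\ge1/2$. We call them \emph{hidden}, and set $\mat v_j=\mat P\mat e_j/\norm{\mat P\mat e_j}$.

The number $\rho_j$ is the minimum of $\mat z^\T\mat K\mat z$ over vectors with $\mat z[j]=1$ and $\mat z[i]=0$ for $i>j$. The minimizer satisfies $0.9\norm{\mat z}^2\le1.1$, so $\norm{\mat z-\mat e_j}^2\le2/9$. For hidden $j$ it follows that
\begin{equation}\label{eq:overlap}
\mat v_j^\T\mat z\ge\sqrt{1/2}-\sqrt{2/9}\ge1/5 .
\end{equation}

\emph{Deterministic algorithms.}
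Take $d=\lfloor n/2\rfloor$ and run the algorithm on $\mat K=\mat I$. It receives the same answers on $\mat K=\mat I+\mat P/10$. In the first case all $\rho_j$ are $1$. In the second, \eqref{eq:overlap} gives $\rho_j\ge1+1/250$ for all hidden $j$. By~\eqref{eq:pivot}, the two correct outputs differ by $\Omega(\sqrt d)$, a contradiction for small $\varepsilon_0$.

\emph{Randomized algorithms.}
Take $d=\min\{\lfloor n/2\rfloor,\lfloor c_0/\varepsilon^2\rfloor\}$ for a small constant $c_0$. We may assume that $d$ exceeds a large constant, since at least one product is always needed. Let $\mat K=\mat I+\mat H/30$, where $\mat H$ is symmetric with independent centered Gaussian entries, of variance $2/d$ on the diagonal and $1/d$ above it. Then $\norm{\mat H}\le3$ with probability at least $0.99$.

Fix the algorithm's random choices and condition on its queries and their answers. By orthogonal invariance, applied one query at a time as in~\cite{SER}, the matrix $\mat P\mat H\mat P$ is distributed as $\mat P\mat H'\mat P$ for a fresh copy $\mat H'$ of $\mat H$. So for a hidden index $j$, the variable $g=\mat v_j^\T\mat H\mat v_j$ is Gaussian with variance $2/d$ and is independent of $\mat H-g\mat v_j\mat v_j^\T$. Condition on the latter matrix too.

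The values of $g$ with $\norm{\mat H}\le3$ form an interval. On it, \eqref{eq:overlap} gives
\[
\frac{\partial\rho_j}{\partial g}=\frac{(\mat v_j^\T\mat z)^2}{30}\ge\frac1{750}.
\]
Call $j$ \emph{accurate} if $\norm{\mat H}\le3$ and the output has error at most $3\varepsilon$ in coordinate $2j-1$. The output is fixed by the conditioning. By~\eqref{eq:pivot}, accuracy thus confines $g$ to an interval of length $\bigO(\varepsilon)$, which has probability $\bigO(\varepsilon\sqrt d)=\bigO(\sqrt{c_0})$. The expected number of accurate hidden indices is therefore $\bigO(\sqrt{c_0}\,d)$.

In a successful run with $\norm{\mat H}\le3$, at most $d/4$ indices are inaccurate, so at least $d/4$ hidden indices are accurate. By Markov's inequality this has probability $\bigO(\sqrt{c_0})$. For small $c_0$ that is less than $0.99\cdot2/3$, a contradiction.
\end{proof}

\section{Related Work}

To our knowledge, no earlier algorithm applies the triangular factor of a general well-conditioned matrix, in a prescribed column order, with $o(n)$ matrix-vector products.

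\textbf{Linear algebra over joins.}
FiGaRo~\cite{figaro} computes $\mat R$ explicitly and needs no bound on the condition number. Corollary~\ref{cor:join} addresses the wide case, where the explicit factor alone can be quadratic in the database size. Sparse tensors avoid one-hot encoding when aggregates are computed for learning~\cite{ANNOS}. Jayaram, Samadian, Woodruff and Ye~\cite{JSWY} give input-sparsity algorithms for regression over two-table joins, with an additional cost that is polynomial in the number of columns. Draghici, He and Olteanu~\cite{DHO} study the numerical stability of linear algebra over joins.

\textbf{Sparse and matrix-free factorizations.}
Nested dissection limits fill-in for graphs with small separators~\cite{LRT}. Laplacians have sparse approximate Cholesky factorizations in a random elimination order~\cite{KS}, and their Schur complements can be sparsified recursively~\cite{DPPR}. Sch\"afer and Owhadi~\cite{SO} recover sparse approximate Cholesky factors of elliptic solution operators from polylogarithmically many products. These methods rely on structure that makes the factor, or its Schur complements, nearly sparse. Balabanov, Melnichenko and Mahoney~\cite{BMM} analyze stable matrix-free methods that output $\mat R$ explicitly. Krylov methods apply the symmetric square root without forming it~\cite{ChowSaad}.

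\textbf{Techniques.}
Writing block diagonals as averages of conjugates is classical~\cite{Bhatia}, and it underlies stochastic diagonal estimation~\cite{BKS}. The logarithmic bound for triangular truncation is due to Kwapie\'n and Pe\l czy\'nski~\cite{KP}. Halving a ridge term to obtain a chain of preconditioners is familiar from spectral sparsification~\cite{KLMMS}. We also use Newton refinement~\cite{Wilson}, concentration for matrix products~\cite{HNTW}, and singular value transformation~\cite{GSLW}. The new ingredient is the extrapolation of block Gram matrices, which gives a program that is both shallow and light, together with its unbiased simulation.

\textbf{Query complexity.}
Derezi\'nski, Epperly and Meyer~\cite{DEM} prove matrix-vector lower bounds for linear systems. Amsel et al.~\cite{Amsel} prove lower bounds for approximation with a fixed sparsity pattern, including the diagonal. Our lower bound combines the conditioning argument of~\cite{SER} with the reduction~\eqref{eq:pivot}.

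\section{Conclusion}

This article shows that the QR factors of a well-conditioned matrix can be used without paying for fill-in. For polylogarithmic condition number and inverse accuracy, they can be applied with $n^{o(1)}$ matrix-vector products. This gives almost-linear time for such sparse matrices and for normalized, regularized acyclic joins with categorical data. The factor $\varepsilon^{-2}$ and the use of randomness are necessary in the matrix-vector model. It remains open whether $(\kappa\log n)^{\bigO(\log\log n)}$ can be replaced by a polynomial in $\kappa$ and $\log n$, and whether Theorem~\ref{thm:givens} holds without additional zero rows.

\end{document}
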